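# Weight Decay Provably Creates Attention Sinks and Massive Activations in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In trained Transformers, idle heads attend to the first token (an *attention sink*), and the hidden state of that token is unusually large (a *massive activation*). Existing proofs that sinks must occur concern single-head attention with a content-free `BOS` token. We study pre-norm Transformers with residual connections, MLPs, and any number of layers and heads, on inputs without `BOS`. These models do not need sinks to solve trigger-conditional tasks. We prove that weight decay forces sinks nonetheless. When the content dimension is large and the model writes small updates to the residual stream, every near-minimizer of the regularized loss on a retrieval task inflates the first token and sends almost all idle attention to it. With rare triggers, this holds even if the first token is the one requested most often. For general routing tasks we obtain a formula for the sink mass and characterize the positions at which minimal norm forces it. For nonnegative tasks that ignore the first token, avoiding inflated tokens costs asymptotically a factor of two in squared weight norm. Gated attention provably removes the massive activation.

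## 1 Introduction

Language models spend much of their attention on the first token, whatever that token is (Xiao et al., 2024; Gu et al., 2025). The same token carries activations orders of magnitude larger than those of its neighbors (Sun et al., 2024). The first effect constrains which cache entries can be evicted, and the second obstructs quantization (Bondarenko et al., 2023).

Ran-Milo (2026) asked whether sinks come from training or from the function being computed. He proved that single-head softmax attention needs a sink in order to respond to a trigger and output zero elsewhere. His multi-layer theorem gives a sink in some layer at some position, for a stack without residual connections, MLPs or normalization. He left open where sinks form and which tasks require them. His inputs also supply a content-free token, so massive activations play no role.

We answer these questions, for a broad class of tasks, in Transformers that have all of these components. Functional necessity fails, because an MLP can erase what an idle head writes. However, erasing costs as much weight norm as writing, and there is a cheaper option. At negligible cost, the model can add a huge vector to one token. Normalization then shrinks that token's content to almost nothing, so attending to it is a no-op. The first position can attend only to itself, so it must be inflated in any case. Once inflated, it serves every later position.

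The main difficulty is to show that no other use of depth, heads and nonlinearity is as cheap. We prove a reduction that applies to every Transformer of bounded norm in our regime, with an error bound independent of depth and width.

Our contributions are:

1. We prove that on trigger-conditional retrieval, every near-minimizer of the loss with weight decay has a sink and a massive activation on the first token (Theorem 1).
2. We derive the amount of attention that goes to the sink for general nonnegative routing tasks (Theorem 2).
3. For signed routing tasks that ignore the first token, we determine the minimal weight norm and exactly which positions it forces to sink (Theorem 3).
4. We construct sink-free solutions at twice the minimal squared norm, matching the lower bound (Theorem 4).
5. We prove that with gated attention, near-minimizers have no massive activation on the first token (Theorem 5).

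## 2 Sinks, Massive Activations and Weight Decay in Real Models

Three empirical findings guide our setting. First, the sink forms at the initial position even without `BOS` (Peng et al., 2026; Kiya et al., 2026). Second, pre-normalization links sinks to massive activations, which turn the affected tokens into nearly constant vectors (Sun et al., 2026). Third, moderate weight decay strengthens sinks (Gu et al., 2025), while output gates suppress both phenomena (Qiu et al., 2025). The idea that outliers help heads do nothing is due to Bondarenko et al. (2023).

Besides Ran-Milo (2026), the closest theory is that of Súkeník et al. (2026). Under geometric conditions, they show that a head with zero output must attend to a `BOS` token whose value is assumed to be zero. They also compare the $\ell_2$ costs of sink and diagonal patterns in one single-head block. We share their view that weight norm selects among attention patterns. We minimize over all weights of a deep multi-head model, prescribe no head's output, and derive the content-free token. Appendix G discusses further work.

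## 3 Theory and Results

We define the tasks in Section 3.2, motivate them in Section 3.3, describe the models in Section 3.4, and state the theorems in Section 3.5.

### 3.1 Notation and Setup

We write $[k]=\{1,\dots,k\}$ and $x_\pm=\max\{\pm x,0\}$. The vectors $e_j$ form the standard basis, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The sequence length $L\ge3$ is fixed. The symbol $C_L$ denotes constants that depend only on $L$.

### 3.2 Task Definition

#### 3.2.1 Input Distribution

Position $i$ has a *symbol* $c_i$ in a finite alphabet $\Sigma$ and a *content* $z_i\in\{\pm1\}^d$. The sequence $c\in\Sigma^L$ has an arbitrary fixed distribution, and we consider only $c$ in its support. The contents $Z=(z_1,\dots,z_L)$ are uniform and independent of $c$. We write $\mathbb E_Z$ for expectation with $c$ fixed. The input token is
$$x_i^0=(z_i,\ 0,\ e_{(i,c_i)})\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{n-2d}.$$
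We call the three parts the content, output and auxiliary blocks. The auxiliary block starts with a one-hot code of position and symbol.

#### 3.2.2 Target Output

A *routing task* assigns to each prefix $c_{\le i}$ a vector $t_i\in\mathbb R^L$ with $\|t_i\|_1\le1$ and $t_{ij}=0$ for $j\ge i$. The target is
$$y_i=\sum_{j<i}t_{ij}z_j .$$
Position $i$ is *idle* if $t_i=0$. Its *demand* is $\rho_i=\sum_{j\ge2}t_{ij}$. The task is *nonnegative* if all $t_{ij}\ge0$.

Our main example is **retrieval with trigger rate $p\in(0,1]$**. Each position $i\ge2$ is independently a trigger with probability $p$. A trigger has $c_i$ uniform in $[i-1]$ and target $z_{c_i}$. All other positions have $c_i=0$ and are idle. In **restricted retrieval**, triggers occur only at $i\ge3$ and $c_i$ is uniform in $\{2,\dots,i-1\}$.

#### 3.2.3 Loss Function

For a model with weights $\theta$ and outputs $f_i$, let
$$\mathcal L(\theta)=\frac1{2d}\,\mathbb E\sum_{i}\|f_i-y_i\|^2,\qquad B(\theta)=\frac{\|\theta\|^2}{2ad},\qquad J=\mathcal L+\lambda B .$$
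Here $\|\theta\|^2$ is the sum of squares of all weights, and $a$ is the write scale defined below. Thus $J$ is the square loss with ordinary weight decay. An *$\eta$-minimizer* satisfies $J(\theta)\le\inf J+\eta$, where the infimum is over all weights of the same architecture.

### 3.3 Task Motivation and Justification

Routing tasks model heads that use a few features to decide where to look and then move many features. Such heads are often dormant until a trigger occurs (Guo et al., 2024; Barbero et al., 2025). The routing rule may be any causal function of the symbols. This includes copying, induction, and triggered averaging of earlier tokens, the analogue of the task of Ran-Milo (2026).

Restricted retrieval follows Ran-Milo in never asking for the first token. Retrieval makes no such concession. Its first token is requested more often than any other, so a model that turns it into a sink gives up useful information.

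### 3.4 Model Architecture

**Blocks.** Let $N(x)=\sqrt d\,x/\|x\|$ with $N(0)=0$. This is RMSNorm with a frozen scalar gain. Each of $D$ blocks applies $H$ heads of equal dimension and then an MLP:
$$x_i\leftarrow x_i+\sum_h W_O^h\sum_{j\le i}\alpha^h_{ij}W_V^hN(x_j),\qquad x_i\leftarrow x_i+W_2\,\mathrm{ReLU}(W_1N(x_i)).$$
The weights $\alpha^h_{ij}$ are the softmax over $j\le i$ of $\langle W_Q^hN(x_i),W_K^hN(x_j)\rangle$. The prediction $f_i$ is the final output block divided by a fixed *write scale* $a\in(0,1]$. So $a$ is the size of the required update relative to the residual stream.

**Size.** An architecture is *$K$-wide* if $D\ge2$, $d\ge3$,
$$d\ge K\,DH\log d,$$
and the residual width, MLP width and total head dimension per layer are each at least $3d$. These three widths have no upper bound.

**Measuring sinks.** From now on $h$ ranges over the heads of all layers. Let $x_j^h$ be the residual vector entering the layer of $h$, and set
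$$k_h=\frac{\|W_V^h\|_F^2+\|W_O^h\|_F^2}{2ad},\qquad \sigma_j^h=\min\Big\{1,\frac{\sqrt d}{\|x_j^h\|}\Big\},\qquad \pi_i^h=\sum_j\alpha^h_{ij}(1-\sigma_j^h).$$
An input token has $\sigma\approx1$, and a massive token has $\sigma\approx0$. We call $\pi_i^h$ the *parked attention*. A head with $k_h=0$ has no effect on the model, so we weight heads by $k_h$. For a quantity $Q^h$, write
$$\langle Q\rangle=\frac{\sum_hk_h\,\mathbb E_ZQ^h}{\sum_hk_h},$$
with uniform weights if all $k_h$ vanish. This average is a function of $c$.

### 3.5 Main Results

None of the constants below depends on the architecture.

**Theorem 1 (Weight Decay Forces a Sink and a Massive Activation).** *Let $L\ge10$ and $S=\sum_{k<L}1/k$. Fix $\lambda_0\in[2S,\,L-1-S)$ and $\varepsilon,\delta\in(0,1)$. Consider retrieval with a sufficiently small trigger rate $p$, and let $\lambda=p\lambda_0$. There are $\eta,a_0>0$ such that for every $a\le a_0$ there is a $K$ with the following property.*

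*Take any $\eta$-minimizer in any $K$-wide architecture. Draw an input, and draw a head $h$ with probability proportional to $k_h$. With probability at least $1-\delta$:*

1. *$\alpha^h_{i1}\ge1-\varepsilon$ at every idle position $i<L$;*
2. *$\|x_1^h\|\ge\sqrt d/\varepsilon$;*
3. *$\|x_j^h\|\le(1+\varepsilon)\sqrt d$ for every $1<j<L$.*

*For restricted retrieval, the same holds for all $L\ge3$, $p\in(0,1]$ and $\lambda_0\in(0,L-2)$.*

Heads without sinks may exist, but they carry a negligible share of the weight norm. The last position is excluded because it is never read and could serve as its own sink.

*Proof sketch (full proof in Appendix A).* We apply the next theorem. The error caused by requests for the first token is of order $p^2$. The penalty for inflating another token is of order $p$. ∎

For a nonnegative task, define
$$\lambda_1=\max_{c_1}\mathbb E\Big[\sum_it_{i1}\,\Big|\,c_1\Big],\qquad \nu_i(b)=\min\Big\{\nu\ge0:\sum_{j\ge2}(t_{ij}-\nu)_+\le b\Big\}.$$
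The function $b\mapsto\mathbb E\sum_i\nu_i(b)$ is continuous, strictly decreasing while positive, and zero at $b=1$. Call its value at zero $\lambda_{\max}$. Each $\lambda\in(0,\lambda_{\max})$ determines a *budget* $\beta\in(0,1)$ by $\mathbb E\sum_i\nu_i(\beta)=\lambda$.

The task is *$\kappa$-unpredictable* if, given any prefix $c_{\le j}$ with $1<j<L$, some later position has $t_i=e_j$ with probability at least $\kappa$.

**Theorem 2 (The Sink Absorbs the Unused Budget).** *Fix a nonnegative task and $\lambda\in(0,\lambda_{\max})$ with $\lambda\ge2\lambda_1$. There is a $C$ such that for every $a$ there is a $K$ with the following property. Take any $\eta$-minimizer, with $\eta\le1$, in any $K$-wide architecture. Put $\xi=\eta+\lambda_1^2+Ca^{1/4}$.*

*(a) With $\Delta=C_L\beta^{-1}\sqrt{\xi/\lambda}$, for all $i$,*
$$\mathbb E\langle\sigma_1\rangle\le\Delta,\qquad \mathbb E\big|\langle\pi_i\rangle-(1-\rho_i/\beta)_+\big|\le\Delta .$$

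*(b) Suppose the task is $\kappa$-unpredictable, and let $\Delta'=C_L\beta^{-1}\sqrt{\xi/(\kappa(1-\beta))}$. Then for $1<j<L$ and $i<L$,*
$$\mathbb E\langle\sigma_1\rangle\le\Delta',\qquad\mathbb E\langle1-\sigma_j\rangle\le\Delta',\qquad \mathbb E\big|\langle\alpha_{i1}\rangle-(1-\rho_i/\beta)_+\big|\le\Delta' .$$

*Proof sketch (full proof in Appendix B).* A deep model can amplify a few directions enormously and compute nonlinearly with them. Whenever a direction becomes large, we condition on its approximate value. Each conditioning uses up weight norm, so the total information revealed is small, regardless of depth.

After conditioning, head $h$ moves $z_j$ to position $i$ with coefficient $v_h\alpha^h_{ij}\sigma^h_j$, where $|v_h|\le k_h$. MLPs affect only the coefficient with $j=i$. A duality argument then shows that any norm spent on cancellation is wasted. Unused attention must therefore go to tokens with $\sigma\approx0$, and unpredictability leaves only the first. ∎

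The next result concerns any accurate model, however it was obtained. Let
$$b_\pm=\max_{c,i}\sum_j(t_{ij})_\pm,\qquad b^*=b_++b_-,\qquad \gamma_i=|b_+-b_--\rho_i| .$$

**Theorem 3 (Which Tasks Force Sinks).** *Fix any routing task with $t_{i1}\equiv0$. There is a $C$ such that for every $a$ and $\varepsilon>0$ there is a $K$ for which every $K$-wide architecture has the following properties.*

*(a) Every model with $B\le3$ satisfies, with $e=C(\sqrt{\mathcal L}+a^{1/4})$ and for all $c,i$,*
$$B\ge b^*-e,\qquad \sum_hk_h\mathbb E_Z\pi_i^h\ \ge\ \gamma_i-(B-b^*)-e .$$

*(b) If $H\ge2$, some model has $\mathcal L\le\varepsilon$, $B\le b^*+\varepsilon$, and $\sum_hk_h\mathbb E_Z\pi_i^h\le\gamma_i+\varepsilon$ for all $c$ and $i\ge2$.*

Up to vanishing errors, minimal norm thus forces a position $i\ge2$ to park attention exactly when $\rho_i\ne b_+-b_-$.

*Proof sketch (full proof in Appendix C).* Positive and negative heads need budgets $b_+$ and $b_-$. Since attention sums to one, they deliver total weight $b_+-b_-$ unless some attention is parked. ∎

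**Theorem 4 (Softmax Transformers Without Sinks).** *Fix a nonnegative task with $b_+>0$, a write scale $a$, and $\varepsilon>0$. For large $K$, every $K$-wide architecture contains a model with $\mathcal L\le\varepsilon$ and $B\le(2+a)b_++\varepsilon$ in which all residual vectors have norm at most $(1+4a)\sqrt d$ and every head has $\alpha^h_{i1}\le1/i$ at every idle position.*

When $t_{i1}\equiv0$, the factor two is sharp. Idle positions have $\gamma_i=b_+$, so Theorem 3(a) gives $B\ge2b_+-e$ for any model that parks no attention there.

*Proof sketch (full proof in Appendix D).* Idle positions attend to themselves, and an MLP subtracts the result. ∎

In *gated attention* (Bondarenko et al., 2023; Qiu et al., 2025), the output of each head at position $i$ is multiplied by the sigmoid of a learned linear function of $N(x_i)$. We include the gate weights in $\theta$.

**Theorem 5 (Gating Removes the Massive Activation).** *Consider gated attention on retrieval with any $p$ and any $\lambda\in(0,p(L-1))$. For all $\varepsilon,\delta\in(0,1)$ there are $\eta,a_0>0$ such that the following holds for every $a\le a_0$ and all large $K$. Every $\eta$-minimizer in a $K$-wide architecture has $\|x_j^h\|\le(1+\varepsilon)\sqrt d$ for all $1\le j<L$, with probability at least $1-\delta$ as in Theorem 1. Moreover, some $\eta$-minimizer has $\alpha^h_{i1}\le1/i$ in every head at every idle position.*

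*Proof sketch (full proof in Appendix E).* A gate provides the no-op at negligible cost. Inflating the first token then only loses its content. ∎

## 4 Conclusions and Practical Implications

On these tasks, a deep Transformer can avoid sinks, but weight decay selects them. The same argument explains why the sink is the first token, why that token is massive, and how much attention it receives.

This changes how one should view mitigation. Suppressing sinks within softmax need not reduce accuracy, but it can double the squared weight norm of a circuit, so weight decay opposes it. A gate removes the incentive to inflate the first token. Theorem 2 also gives a testable prediction: within one routing circuit, the norm-weighted sink mass decreases linearly with demand until it reaches zero.

## 5 Limitations

We analyze near-minimizers of a population objective. We do not prove that gradient descent finds them, and we report no experiments. Sinks also appear without explicit weight decay (Gu et al., 2025). Theorem 3 applies to such models only if their norm is small.

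The regime is asymptotic. The length is fixed, the write scale is small, $d/\log d$ is large relative to the number of heads, and the constants are not optimized. When the first token is requested, Theorem 1 also needs rare triggers and sufficiently strong weight decay (see the remark in Appendix D).

We do not cover learned normalization gains, a final normalization, or gated MLPs. We measure massive activations by norm and make no claim that they occupy few coordinates.

## A Proof of Theorem 1

Both tasks have $\nu_i(b)=(1-b)\mathbb 1\{c_i\ge2\}$ for $b\in[0,1]$.

- For retrieval, $\lambda_{\max}=p(L-1-S)$ and $\lambda_1=pS$.
- For restricted retrieval, $\lambda_{\max}=p(L-2)$ and $\lambda_1=0$.

So Theorem 2 applies, and $\beta=1-\lambda/\lambda_{\max}$ does not depend on $p$. Requests from position $L$ make both tasks $\kappa$-unpredictable with $\kappa=p/(L-1)$.

The ratio $\lambda_1^2/\kappa$ equals $pS^2(L-1)$ or $0$. By choosing $p$ small in the first case, and then $\eta$ and $a_0$ small, we obtain $\Delta'\le\varepsilon\delta/(4L)$.

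Consider the variables $\sigma_1^h$, $1-\sigma_j^h$ for $1<j<L$, and $\mathbb 1\{i\text{ idle}\}(1-\alpha^h_{i1})$ for $i<L$. There are at most $2L$ of them. Each is nonnegative, with mean at most $\Delta'$ by Theorem 2(b). By Markov's inequality, all are at most $\varepsilon/2$ with probability at least $1-\delta$. This gives the three conclusions. ∎

## B Proof of Theorem 2

Write $\nu_i=\nu_i(\beta)$. Define $m^*_{i1}=0$ and $m^*_{ij}=(t_{ij}-\nu_i)_+$ for $j\ge2$, and let $r_i=t_i-m_i^*$. Then $r_{i1}=t_{i1}$, $r_{ii}=0$, and $0\le r_{ij}\le\nu_i\le1$ for $j\ge2$. Also
$$\sum_jm^*_{ij}=\min\{\beta,\rho_i\},\qquad\langle r_i,m_i^*\rangle=\beta\nu_i,$$
and the first sum equals $\beta$ whenever $\nu_i>0$. Put $J^*=\frac12\mathbb E\sum_i\|r_i\|^2+\lambda\beta$.

**Step 1: An upper bound on the optimum.** Apply Lemma 4 with an inflated first token and one group of budget $\beta$. Give position $j\ge2$ attention $m^*_{ij}/\beta$, and give the remainder to position 1. The output is arbitrarily close to $\sum_jm^*_{ij}z_j$. Hence $\inf J\le J^*+a^{1/4}$ for large $K$.

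**Step 2: Reduction.** Since $J(0)\le L/2$, we have $B\le B_0:=1+(L/2+1)/\lambda$. We may assume $\xi\le\lambda$, since otherwise (a) is trivial. Taking $C$ large, this also ensures $aB_0\le1$. Lemma 3 then provides
$$m_{ij}=\sum_hv_hw^h_{ij}+\mu_i\mathbb 1\{j=i\},\qquad w^h_{ij}=\mathbb E_Z[\alpha^h_{ij}\sigma^h_j].$$
We have $\|m_i-t_i\|\le B_0+1$, and $(x-e)_+^2\ge x^2-2ex$ for $x,e\ge0$. Lemma 3 and Step 1 therefore give
$$\tfrac12\mathbb E\sum_i\|m_i-t_i\|^2+\lambda B\le J^*+\eta+Ca^{1/4}.\tag{1}$$

**Step 3: Cancellation is wasteful.** Let $v_h^+=(v_h)_+$, and define
$$B^+=\sum_hv_h^+,\qquad W=B-B^+,\qquad u_i=\sum_hv_h^+\sum_jw^h_{ij},$$
$$V=\mathbb E\sum_i\|m_i-m_i^*\|^2,\qquad \Gamma=\mathbb E\sum_{i,h}v_h^+\Big(\nu_i-\sum_{j\ge2}r_{ij}w^h_{ij}\Big).$$
Every summand of $\Gamma$ is nonnegative. Since $\sum_h(v_h)_-+|\mu_i|\le W$,
$$\Big|u_i-\sum_jm_{ij}\Big|\le W.\tag{2}$$
Expanding the square shows that the left side of (1) equals
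$$J^*+\tfrac12V+\lambda B-\mathbb E\sum_i\langle r_i,m_i\rangle .$$
By causality, $w^h_{i1}\le\mathbb E_Z\sigma_1^h=w^h_{11}$, and $u_1$ depends only on $c_1$. Using $r_i\ge0$ and $r_{ii}=0$, we get
$$\mathbb E\sum_i\langle r_i,m_i\rangle\le\lambda B^+-\Gamma+\lambda_1\mathbb Eu_1 .$$
By (2), $u_1\le m_{11}+W$. Moreover $\lambda_1m_{11}\le m_{11}^2/4+\lambda_1^2$ and $\mathbb Em_{11}^2\le V$. Substituting into (1) and using $\lambda\ge2\lambda_1$ gives
$$\tfrac14V+\tfrac\lambda2W+\Gamma\le\xi.\tag{3}$$

**Step 4: Proof of (a).** By (2),
$$\Big|u_i-\sum_jm^*_{ij}\Big|\le W+\sqrt L\,\|m_i-m^*_i\|.\tag{4}$$
Also $u_i\le B^+$ and $\mathbb E\sum_i\nu_i(B^+-u_i)\le\Gamma$. Multiply (4) by $\nu_i$, sum over $i$, and take expectations. Since $\mathbb E\sum_i\nu_i^2\le\lambda$, Cauchy–Schwarz gives
$$\lambda|B^+-\beta|\le\Gamma+\lambda W+\sqrt{L\lambda V}.$$
So (3) bounds both $W$ and $|B^+-\beta|$ by $C_L\sqrt{\xi/\lambda}$. Because $v_h^+\le k_h$ and $\sum_hk_h\le B^++W$, every $Q^h\in[0,1]$ satisfies
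$$\Big|\beta\langle Q\rangle-\sum_hv_h^+\mathbb E_ZQ^h\Big|\le2W+|B^+-\beta|\le C_L\sqrt{\xi/\lambda}.\tag{5}$$
For $Q^h=1-\pi_i^h$, the sum in (5) is $u_i$. Combining (3), (4), (5) and $\lambda\le L$ proves the second claim of (a). The first claim is its case $i=1$, since $\rho_1=0$ and $\pi_1=1-\sigma_1$.

**Step 5: Proof of (b).** Fix $1<j<L$. A row $t_i=e_j$ has $\nu_i=r_{ij}=1-\beta$. Hence $\lambda\ge\kappa(1-\beta)$, and we may assume $\xi\le\kappa(1-\beta)$. Such a row contributes at least $(1-\beta)\sum_hv_h^+(1-\mathbb E_Z\sigma_j^h)$ to the sum defining $\Gamma$. This quantity depends only on $c_{\le j}$. Conditioning on that prefix gives
$$\kappa(1-\beta)\,\mathbb E\sum_hv_h^+(1-\mathbb E_Z\sigma^h_j)\le\Gamma\le\xi .$$
With (5), this bounds $\mathbb E\langle1-\sigma_j\rangle$. The remaining claims follow from (a) and
$$|\alpha^h_{i1}-\pi_i^h|\le\sigma_1^h+\sum_{2\le j\le i}(1-\sigma_j^h).\qquad∎$$

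## C Proof of Theorem 3

**Part (a).** If $3a>1$, the claim is trivial for large $C$. Otherwise apply Lemma 3 with $B_0=3$. There are finitely many $c$, each of positive probability. So for all $c,i$,
$$\|m_i-t_i\|_1\le e_0:=C'(\sqrt{\mathcal L}+a^{1/4}),$$
where $C'$ depends only on the task.

Let $B^\pm=\sum_h(v_h)_\pm$. In a row attaining $b_+$, sum $m_{ij}$ over the indices with $t_{ij}>0$. These indices exclude $i$, so $B^+\ge b_+-e_0$. Likewise $B^-\ge b_--e_0$. Since $B^++B^-+|\mu_i|\le B$, we obtain $B\ge b^*-2e_0$ and
$$|B^+-b_+|+|B^--b_-|+|\mu_i|\le B-b^*+4e_0 .$$
By the definition of $m_i$,
$$\sum_hv_h\mathbb E_Z\pi_i^h=B^+-B^-+\mu_i-\sum_jm_{ij}.$$
The right side has absolute value at least $\gamma_i-(B-b^*)-5e_0$. Now use $|v_h|\le k_h$ and take $e\ge5e_0$.

**Part (b).** Apply Lemma 4 with an inflated first token and budgets $b_+$ and $-b_-$, omitting a group whose budget is zero. At position $i\ge2$, the two groups spend $(t_{ij})_+$ and $(t_{ij})_-$ of their budgets on each $j<i$. Their unspent amounts differ by $\gamma_i$. Each group spends the smaller of these amounts on position $i$, where the contributions cancel. The remaining $\gamma_i$ goes to position 1. The three bounds follow by taking the accuracy in Lemma 4 small enough. ∎

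## D Proof of Theorem 4

Let $b=b_+$ and $q_i=b-\sum_jt_{ij}$. Apply Lemma 4 without inflation, with budget $b$ and attention vectors $A_i=(t_i+q_ie_i)/b$. After the second attention layer, the output block is approximately $a(y_i+q_iz_i)$.

Let $s_i'\le1$ be the normalization factor at the input of the second MLP. The contents are asymptotically orthogonal. So as $d$ grows and the error in Lemma 4 tends to zero, $s_i'$ converges in probability to
$$\bar s_i=(1+a^2b^2\|A_i\|^2)^{-1/2}\ge\frac1{1+a}.$$
Put $b'=(1+a)b$ and $\zeta_i=q_i/(b'\bar s_i)\in[0,1]$. Let the first block also store $\zeta_i$ and $F(2\zeta_i-1)$, where $F$ is a large constant.

For $z\in\{\pm1\}$ and $\zeta\in[0,1]$,
$$\mathrm{ReLU}(z+2\zeta-1)-\zeta=\zeta z .$$
Give the second MLP one neuron for each content coordinate. It has weight $\sqrt{ab'}$ on that coordinate, weight $\sqrt{ab'}/F$ on the stored value $F(2\zeta_i-1)$, and output weight $-\sqrt{ab'}$ on the matching output coordinate. One further neuron reads $\zeta_i$ and adds $ab's_i'\zeta_i$ to every output coordinate. After balancing its input and output norms, this neuron costs $O(\sqrt d)$.

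The MLP writes $-a(s_i'/\bar s_i)q_iz_i$, so the loss tends to zero by bounded convergence. The value of $B$ tends to $b+b'(1+1/(2F^2))$.

The output block never exceeds norm $3a\sqrt d$, and the auxiliary block is bounded. This gives the residual norm bound for large $d$. Second-layer heads put arbitrarily little weight on position 1 at idle positions $i\ge2$. All other heads attend uniformly. ∎

**Remark.** Unrestricted retrieval has rows $t_i=e_1$. In the notation of Appendices B and C, a model with $B\le3$ then has $u_1\ge1-e_0$, and (2) gives $W\ge u_1-e_0$. So $B\ge u_1+W\ge2-3e_0$. If the first token must be retrieved accurately, the sink-free model above therefore has nearly minimal norm. The sink in Theorem 1 arises because weight decay makes it worthwhile to give that token up.

## E Proof of Theorem 5

Set
$$\beta=1-\frac{\lambda}{p(L-1)},\quad m_i^*=\beta t_i,\quad r_i=(1-\beta)t_i,\quad \nu_i=(1-\beta)\mathbb 1\{c_i\ge1\},$$
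and define $J^*$ as in Appendix B.

Apply Lemma 4 without inflation and with budget $\beta$. Triggers attend to their sources, and idle positions attend to themselves. The first block stores a large positive constant at triggers and its negative elsewhere, and the second-layer gates read this constant. The first-layer gates equal $1/2$, which we offset by doubling that layer's output weights. For large $K$, this model has $J\le J^*+a^{1/4}$ and satisfies the stated attention bound.

Now use the gated version of Lemma 3, so that $w^h_{ij}$ includes the gate. We still have $\sum_jw^h_{ij}\le1$ and $w^h_{ij}\le\mathbb E_Z\sigma^h_j$. Define $\Gamma$ with its inner sum over all $j\ge1$. Since now $r_{i1}\le\nu_i$, the term involving $\lambda_1$ disappears from Step 3 of Appendix B. Steps 2 and 3 give, for every $1$-minimizer,
$$J\ge J^*-Ca^{1/4}+\tfrac12V+\lambda W+\Gamma .$$
In particular, the constructed model is an $\eta$-minimizer once $a$ is small enough.

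For any $\eta$-minimizer, (3) holds with $\xi=\eta+(C+1)a^{1/4}$. The derivation of (5) is unchanged. The bound on $\mathbb E\langle1-\sigma_j\rangle$ in Step 5 now applies to all $1\le j<L$, with $\kappa=p/(L-1)$. Markov's inequality completes the proof as in Appendix A. ∎

## F Lemmas

In Lemmas 1–3, $c$ is fixed and all random variables are functions of $Z$. We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 1.** *Let $T$ be a random variable, let $\hat z_j=\mathbb E[z_j\mid T]$, and let $Z_{-j}$ denote all contents other than $z_j$. Then $\mathbb E\|\hat z_j\|^2\le2\,\mathrm{Ent}(T)$. For every vector $F$ determined by $(T,Z_{-j})$,*
$$|\mathbb E\langle z_j-\hat z_j,F\rangle|\le\big(2\,\mathrm{Ent}(T)\,\mathbb E\|F\|^2\big)^{1/2}.$$

*Proof.* Let $\tilde z=\mathbb E[z_j\mid T,Z_{-j}]$. A random sign with mean $m$ has entropy at most $\log2-m^2/2$. By subadditivity,
$$d\log2-\mathrm{Ent}(T)\le\mathrm{Ent}(z_j\mid T,Z_{-j})\le d\log2-\tfrac12\mathbb E\|\tilde z\|^2 .$$
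Both $\hat z_j$ and $\tilde z-\hat z_j$ are orthogonal projections of $\tilde z$ in $L^2$, so both have second moment at most $2\,\mathrm{Ent}(T)$. Finally, $\mathbb E\langle z_j-\hat z_j,F\rangle=\mathbb E\langle\tilde z-\hat z_j,F\rangle$, and Cauchy–Schwarz applies. ∎

For a random vector $X$, form the matrix with one column $\sqrt{\mathbb P(Z)}\,(X-\mathbb E[X\mid T])(Z)$ for each value of $Z$. Denote its nuclear, Frobenius and operator norms by $\|X\|_{T,1}$, $\|X\|_{T,2}$ and $\|X\|_{T,\infty}$.

These seminorms vanish on functions of $T$. Refining $T$ multiplies the matrix on the right by an orthogonal projection, so it increases none of them. Multiplying $X$ by a scalar function of $T$ bounded by $M$ increases them by a factor of at most $M$. For a fixed matrix $U$, standard matrix inequalities give
$$\|UX\|_{T,1}\le\|U\|_F\|X\|_{T,2},\quad \|UX\|_{T,2}\le\|U\|_F\|X\|_{T,\infty},\quad \|X\|_{T,2}^2\le\|X\|_{T,1}\|X\|_{T,\infty}.\tag{6}$$
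Also $\|z_j\|_{T,\infty}\le1$. Since conditional means minimize square error, $\|\mathrm{ReLU}(X)\|_{T,2}\le\|X\|_{T,2}$.

**Lemma 2.** *If $\|X\|_{T,\infty}>\tau>0$, there is a refinement $T'$ of $T$ with $\mathrm{Ent}(T')\le\mathrm{Ent}(T)+3$ and $\|X\|_{T',1}\le\|X\|_{T,1}-\tau/2$.*

*Proof.* Let $s>\tau$ be the top singular value, with left singular vector $u$. Let $Q$ be the integer nearest to $\langle u,X-\mathbb E[X\mid T]\rangle/s$, and set $T'=(T,Q)$. Then $\mathbb E|Q|\le3/2$. Comparing with the distribution $2^{-|k|}/3$ on the integers gives $\mathrm{Ent}(Q)\le\log3+\frac32\log2<3$.

The variable $\langle u,X\rangle$ is within $s/2$ of a function of $T'$. Therefore
$$\|X\|_{T',1}\le\|X-uu^\top X\|_{T,1}+\|uu^\top X\|_{T',1}\le(\|X\|_{T,1}-s)+s/2.\qquad∎$$

**Lemma 3 (Reduction).** *Let $B_0\ge1$ and $\tau=(aB_0)^{1/4}\le1$. Consider a $\tau^{-3}$-wide model with $B\le B_0$. There are numbers $v_h$, independent of $c$, with $|v_h|\le k_h$, and numbers $\mu_i=\mu_i(c)$ with $|\mu_i|\le B-\sum_hk_h$, such that*
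$$m_{ij}=\sum_hv_h\mathbb E_Z[\alpha^h_{ij}\sigma_j^h]+\mu_i\mathbb 1\{j=i\}$$
*satisfies, for all $c$ and $i$,*
$$\|m_i-t_i\|\le\big(\mathbb E_Z\|f_i-y_i\|^2/d\big)^{1/2}+C_L\tau B_0 .$$
*The same holds for gated attention, with $\alpha^h_{ij}$ multiplied by the gate.*

*Proof.* All implicit constants depend only on $L$. About the attention weights we use only that they are nonnegative and sum to at most one, so the proof covers gates.

**Step 1: Setup and stopping.** Number the sublayers $\ell=1,\dots,2D$, and write $x_i^\ell$ for their outputs. Call each head or MLP a *unit* $g$, with input matrix $I_g$ and output matrix $O_g$.

- For a head, these are $W_V$ and $W_O$, and we set $\phi_g(x)=I_gx$.
- For an MLP, they are $W_1$ and $W_2$, and we set $\phi_g(x)=\mathrm{ReLU}(I_gx)$ and $\alpha^g_{ij}=\mathbb 1\{i=j\}$.

The norm bound says
$$\sum_g\big(\|I_g\|_F^2+\|O_g\|_F^2\big)\le2\tau^4d.\tag{7}$$
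Unit $g$ writes a vector of norm at most $\|O_g\|_F\|I_g\|_F\sqrt d$. Hence $\|x_i^\ell\|\le2d^{3/2}$ always.

Let $s_j^\ell=\sqrt d/\|x_j^{\ell-1}\|$. Let $A_\ell$ be the event that $s_j^{\ell'}\le1+\tau$ for all $j$ and all $\ell'\le\ell$, and put $A=A_{2D}$. Define
$$\delta_i^\ell=\sum_{\ell'\le\ell}\mathbb 1_{A_{\ell'}}\big(x_i^{\ell'}-x_i^{\ell'-1}\big).$$
For a unit $g$ in sublayer $\ell$, let $X_{g,i}=\mathbb 1_{A_\ell}\sum_j\alpha^g_{ij}N(x_j^{\ell-1})$. Then
$$\delta_i^\ell-\delta_i^{\ell-1}=\sum_{g\text{ in }\ell}O_g\phi_g(X_{g,i}).$$

On $A_\ell$, let $\omega^g_{ij}$ be $\alpha^g_{ij}s_j^\ell$ rounded down to a multiple of $d^{-2}$. Off $A_\ell$, let it be zero. Let $T_0$ record all the $\omega^g_{ij}$, together with the lexicographically first pair $(\ell,j)$ with $s_j^\ell>1+\tau$, if there is one. Counting values gives
$$\mathrm{Ent}(T_0)=O(DH\log d)=O(\tau^3d).$$

Up to a rounding error of norm at most $2L/\sqrt d\le2L\tau$, the vector $X_{g,i}$ equals $\sum_j\omega^g_{ij}(x_j^0+\delta_j^{\ell-1})$. Identify $z_j$ with its copy in the content block. If $T$ refines $T_0$ and $\|\delta_j^{\ell-1}\|_{T,\infty}\le\tau$ for all $j$, it follows that
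$$X_{g,i}=\sum_j\omega^g_{ij}z_j+X'_{g,i},\qquad\|X'_{g,i}\|_{T,\infty}=O(\tau).\tag{8}$$

**Step 2: Conditioning on large directions.** Start with $T=T_0$ and process the sublayers in order. After sublayer $\ell$, apply Lemma 2 repeatedly until $\|\delta_i^\ell\|_{T,\infty}\le\tau$ for every $i$. Track the potential $\sum_i\|\delta_i^\ell\|_{T,1}$, which starts at zero.

When sublayer $\ell$ is added, (8) gives $\|X_{g,i}\|_{T,\infty}=O(1)$ for its units. By (6), each unit raises the potential by $O(\|O_g\|_F\|I_g\|_F)$. By (7), the total increase over all sublayers is $O(\tau^4d)$. Each refinement lowers the potential by at least $\tau/2$, so there are $O(\tau^3d)$ refinements in all.

The final $T$ therefore satisfies (8) for every unit. Using the last inequality in (6), it also satisfies
$$\mathrm{Ent}(T)=O(\tau^3d),\qquad\|\delta_j^{2D}\|_{T,2}^2=O(\tau^5d).\tag{9}$$

**Step 3: Stopping is rare.** Let $E_j$ be the event that the first violation occurs at position $j$. It is determined by $T$. On $E_j$, the vector $x=x_j^0+\delta_j^{2D}$ has norm below $\sqrt d/(1+\tau)$. We have
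$$z_j=\big(x-\mathbb E[x\mid T]\big)-\big(\delta_j^{2D}-\mathbb E[\delta_j^{2D}\mid T]\big)+\hat z_j .$$
Take $L^2$ norms on $E_j$, and use (9) and Lemma 1:
$$\sqrt{\mathbb P(E_j)\,d}\le\frac{\sqrt{\mathbb P(E_j)\,d}}{1+\tau}+O(\tau^{3/2}\sqrt d).$$
Thus $\mathbb P(E_j)=O(\tau)$, and so $\mathbb P(A^c)=O(\tau)$.

**Step 4: Test vectors.** Let $\bar O_g$ consist of the rows of $O_g$ in the output block. Let $P$ project onto the eigenspaces of $\sum_g\bar O_g\bar O_g^\top$ with eigenvalue at most $\tau^3$. This projection does not depend on $c$. By (7),
$$\operatorname{tr}P\ge(1-2\tau)d,\qquad\big\|P\,[\bar O_1\ \bar O_2\ \cdots]\big\|_{\rm op}^2\le\tau^3.\tag{10}$$
Define $Y_j=\mathbb 1_AP(z_j-\hat z_j)\in\mathbb R^d$. Then $\mathbb E[Y_j\mid T]=0$, and $\mathbb E\,Y_jY_j^\top$ has operator norm at most one.

By Lemma 1, (10) and Step 3,
$$\mathbb E\langle Y_j,z_k\rangle=\mathbb E\langle Pz_j,z_k\rangle+O(\tau d)=d\,\mathbb 1\{j=k\}+O(\tau d).$$
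Consequently,
$$\mathbb E\langle Y_j,y_i\rangle=d\,t_{ij}+O(\tau d).\tag{11}$$

**Step 5: Testing the output.** Fix $i$ and $j$. On $A$ we have $af_i=\sum_g\bar O_g\phi_g(X_{g,i})$. In $\mathbb E\langle Y_j,af_i\rangle$, replace each $X'_{g,i}$ by $\bar X_g=\mathbb E[X'_{g,i}\mid T]$. Since $\mathbb E\|\bar O_g^\top Y_j\|^2\le\|O_g\|_F^2$, (6)–(8) bound the total change by
$$O(\tau)\sum_g\|O_g\|_F\|I_g\|_F=O(\tau^5d).$$
We may also subtract $\phi_g(\bar X_g)$, which is a function of $T$. Therefore
$$\mathbb E\langle Y_j,af_i\rangle=\sum_g\mathbb E\langle Y_j,\bar O_g\psi_g\rangle+O(\tau^5d),\qquad\psi_g=\phi_g\Big(\sum_k\omega^g_{ik}z_k+\bar X_g\Big)-\phi_g(\bar X_g).$$
For a head, $\psi_g=\sum_k\omega^g_{ik}I_gz_k$. For an MLP, $\psi_g$ is a function of $(T,z_i)$ with norm at most $(1+\tau)\|I_gz_i\|$. We split the sum into three kinds of terms.

*Head terms with $k\ne j$, and MLP terms when $i\ne j$.* The sum $F$ of the corresponding output vectors is determined by $(T,Z_{-j})$. By (7) and (10), $\mathbb E\|PF\|^2=O(\tau^7d)$. Apply Lemma 1 to $\mathbb 1_APF$. These terms contribute $O(\sqrt{\tau^3d\cdot\tau^7d})=O(\tau^5d)$.

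*MLP terms when $i=j$.* By Cauchy–Schwarz, their total has absolute value at most
$$(1+\tau)\sum_{g\text{ MLP}}\|O_g\|_F\|I_g\|_F\le(1+\tau)\,ad\Big(B-\sum_hk_h\Big).$$
So it equals $ad\,\mu_i+O(\tau^5d)$ for some $\mu_i$ as in the statement.

*Head terms with $k=j$.* Let $M_h$ be the restriction of $P\bar O_hI_h$ to the content block. These terms are
$$\sum_h\mathbb E\big[\mathbb 1_A\omega^h_{ij}\,(z_j-\hat z_j)^\top M_hz_j\big].$$
By Lemma 1, (7) and (10), the part containing $\hat z_j$ has absolute value at most
$$2\Big(\sum_h\mathbb E\|\bar O_h^\top P\hat z_j\|^2\Big)^{1/2}\Big(\sum_h\|I_h\|_F^2\Big)^{1/2}=O\big(\sqrt{\tau^6d\cdot\tau^4d}\big)=O(\tau^5d).$$
The quadratic form $z_j^\top M_hz_j$ has mean $\operatorname{tr}M_h$ and variance at most $2\|M_h\|_F^2\le2\tau^3\|I_h\|_F^2$. Replacing each form by its mean therefore costs
$$O(\tau^{3/2})\sum_h\|I_h\|_F=O\big(\tau^{3/2}\sqrt{DH\,\tau^4d}\big)=O(\tau^5d),$$
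because $DH\le\tau^3d$. Set $v_h=\operatorname{tr}M_h/(ad)$, so that $|v_h|\le k_h$. Step 3 gives $\mathbb E[\mathbb 1_A\omega^h_{ij}]=\mathbb E[\alpha^h_{ij}\sigma_j^h]+O(\tau)$. These terms thus contribute $ad\sum_hv_h\mathbb E[\alpha^h_{ij}\sigma_j^h]+O(\tau^5d)$.

**Step 6: Conclusion.** Since $\tau^5/a=\tau B_0$, Step 5 and (11) give
$$\mathbb E\langle Y_j,f_i-y_i\rangle/d=m_{ij}-t_{ij}+O(\tau B_0).$$
Every unit vector $u\in\mathbb R^L$ satisfies $\mathbb E\|\sum_ju_jY_j\|^2\le\mathbb E\|\sum_ju_jz_j\|^2=d$. Choose $u$ parallel to $m_i-t_i$ and apply Cauchy–Schwarz. ∎

**Lemma 4 (Construction).** *Fix $a$ and $\varepsilon>0$. Fix one group, or two groups if $H\ge2$. Group $u$ has a budget $b_u\in\mathbb R$ and probability vectors $A_i^u(c_{\le i})$ on $[i]$. For large $K$, every $K$-wide architecture contains a model with $B\le\sum_u|b_u|+\varepsilon$ and*
$$f_i=\sum_ub_u\sum_j\alpha^u_{ij}s_jz_j .$$
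*Here $\alpha^u$ is the common attention pattern of the second-layer heads of group $u$, whose $k_h$ sum to $|b_u|$. The $s_j$ are the normalization factors at that layer. Both are independent of $Z$, and:*

- *$|\alpha^u_{ij}-A^u_{ij}|\le\varepsilon$, and $1-\varepsilon\le s_j\le1$ for $j\ge2$;*
- *either $s_1\le\varepsilon$ (the first token is inflated) or $1-\varepsilon\le s_1\le1$, as we choose.*

*The first block can also store any fixed vector-valued function of $c_{\le i}$ in the auxiliary block.*

*Proof.* **Storing a function of the prefix.** One first-layer head attends uniformly and copies the average of the codes $e_{(j,c_j)}$, $j\le i$, into fresh auxiliary coordinates. Call this average $\mathrm{avg}$, and call the token's own one-hot vector $\mathrm{code}$. For each prefix $w$ of length $k$, give the first MLP a neuron with linear form
$$k\sum_{j\le k}\mathrm{avg}_{(j,w_j)}+\mathrm{code}_{(k,w_k)}-k\sum_{j,s}\mathrm{code}_{(j,s)} .$$
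This form equals 1 if $i=k$ and $c_{\le i}=w$, and it is nonpositive otherwise. The squared norm of the token is $d+1+1/i$, so the normalization factor is known. Suitable output weights therefore write any prescribed vector $\Phi(c_{\le i})$. After balancing the input and output norm of each neuron, the block has squared norm $O(1+\max\|\Phi\|)$.

**Attention.** Approximate $A_i^u$ by a strictly positive probability vector $\tilde A_i^u$ on $[i]$. Include in $\Phi$ the queries $\log(\tilde A^u_{ij}/\tilde A^u_{i1})$ for $2\le j\le i$. To inflate the first token, also write $\sqrt d/\varepsilon$ into a dedicated coordinate at position 1. Every token that is not inflated has squared norm $d+O(1)$.

Let the key matrix read the position indicator $e_j$ for $j\ge2$, and give position 1 the zero key. For $i\ge2$, the logit of position $j$ is $s_is_j\log(\tilde A^u_{ij}/\tilde A^u_{i1})$. Hence $\alpha^u\to\tilde A^u$ as $d\to\infty$. The head dimension is at least $3d/H$, which suffices for these reads when $K$ is large.

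**Values.** Each group can be given heads of total dimension at least $d$. Divide the content coordinates among them. Each head reads its coordinates with weight $\sqrt{a|b_u|}$ and writes them to the output block with weight $\operatorname{sign}(b_u)\sqrt{a|b_u|}$. This contributes exactly $|b_u|$ to $B$.

Set all remaining weights to zero. The first block and the query and key matrices contribute $O((H+\sqrt d)/(ad))$ to $B$, which is below $\varepsilon$ for large $K$. ∎

## G Related Work

**Accounts of sinks and massive activations.** Guo et al. (2024) analyze sink formation in a simplified training model. Barbero et al. (2025) relate sinks to over-mixing. Fesser et al. (2026) distinguish no-op sinks from broadcast sinks, and our results concern the former. Peng et al. (2026) and Kiya et al. (2026) trace the role of the first position to its inability to attend elsewhere, the same fact that drives Step 3 of Appendix B. Chen et al. (2026) connect massive activations to gradient flow through the sink. McClendon et al. (2026) study the role of weight decay in their growth. We know of no earlier proof that derives both phenomena from the training objective of a deep Transformer.

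**Weight norm.** The link between weight decay on a matrix product and its nuclear norm is classical, and Kobayashi et al. (2024) apply it to attention. Boix-Adserà (2025) computes the minimal norm of deep linear residual networks. A large output multiplier is a known route to linearization (Chizat et al., 2019). In our setting it does not linearize the whole network: attention and normalization remain strongly nonlinear, and they create the sink.

**Proof techniques.** Lemma 1 is a conditional form of the entropy argument of Impagliazzo et al. (2014). Spending entropy to reduce conditional covariance is the theme of measure decompositions such as that of Eldan (2020). Lemma 3 applies this idea across layers and charges the entropy to the weight norm.
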